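# Optimal Memory–Regret Tradeoffs for Littlestone Classes against Oblivious and White-Box Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

A class of Littlestone dimension $d$ can be learned online with regret about $\sqrt{dT}$ over $T$ rounds, but the standard learners keep the entire history. Peng and Rubinstein (FOCS 2023) asked how regret trades off against memory for such classes. We determine the tradeoff, up to polylogarithmic factors, for every memory of $S\ge\operatorname{polylog}(T)$ examples. Against an oblivious adversary, the optimal regret is
$$\sqrt T+\min\Big\{(T^d/S)^{1/(d+1)},\ T^{1-1/(2d)}/\sqrt S\Big\},$$
which has phase transitions at $S=T^{1/d}$ and $S=T^{1-1/d}$. Against a white-box adversary, who sees the learner's memory, the optimal regret is $\sqrt T+T/S^{(d+1)/(2d)}$. In the white-box model we also characterize each individual class: up to factors $\operatorname{poly}(d,\log T)$ in memory and accuracy, the number of bits needed for average regret $\varepsilon$ is the metric entropy of the convex hull of the class at scale $\varepsilon$.

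## 1 Introduction

In agnostic online classification, a learner labels a stream of instances and is compared with the best member of a known class $H\subseteq\{0,1\}^X$. In round $t\in[T]$, it receives $x_t\in X$ and chooses a probability $p_t$ of predicting the label $1$. It then sees $y_t\in\{0,1\}$ and pays its error probability $|p_t-y_t|$. Its *regret* is
$$\sum_{t\in[T]}|p_t-y_t|-\min_{h\in H}\sum_{t\in[T]}|h(x_t)-y_t|.$$
With unlimited memory, the optimal regret is $\Theta(\sqrt{dT})$, where $d\le T$ is the Littlestone dimension of $H$ [Lit88, BPS09, ABD+21]. The size of $H$ plays no role, and $H$ may be infinite.

Memory bounds are well understood for $n$ unstructured experts, following a series of works [SWXZ22, PZ23, ACNS23, PR23]. Against an oblivious adversary, the optimal regret with memory $S\le n$ is about $\sqrt{nT/S}$. This depends polynomially on the number of experts, so it gives nothing for a large class.

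**Structured classes.** Peng and Rubinstein [PR23, Section 1.2] asked for the memory–regret tradeoff when the experts have structure, and named bounded Littlestone dimension as an example. One simple bound does not depend on $|H|$: restarting an optimal learner every $S$ rounds gives regret $O(T\sqrt{d/S})$ with $S$ stored examples. This reaches $\sqrt T$ only when essentially the whole stream is stored.

**Oblivious and white-box adversaries.** The answer depends on the adversary. An *oblivious* adversary fixes the examples in advance. A *white-box* adversary sees the learner's memory before choosing each example, like the strong adaptive adversary of [PZ23]. The two models have the same optimal regret when memory is unlimited.

### 1.1 Our Contributions

We answer the question in both models. A *word* holds one example or $\lceil\log_2T\rceil$ bits. Define
$$R_d(T,S)=\sqrt T+\min\left\{\Big(\frac{T^d}{S}\Big)^{1/(d+1)},\ \frac{T^{1-1/(2d)}}{\sqrt S}\right\}.$$

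**Theorem 1.** *There is an absolute constant $C$ such that the following hold for all $d\ge1$.*

*(a) For every class of Littlestone dimension at most $d$ and every $S\ge Cd\log^6T$, there is a learner with $S$ words whose regret on any fixed sequence is $O(d^2\log^8T)\cdot R_d(T,S)$ with probability at least $1-T^{-3}$.*

*(b) For all $S$ and $T$, there is a class of Littlestone dimension at most $d$ on which every learner with $S$ words has expected regret $\Omega\big(R_d(T,S)/(d+\log T)^5\big)$ on some i.i.d. input.*

For $d\ge3$, the curve has three regimes. For $d=2$ the middle regime is a single point, and for $d=1$ the regret is about $\sqrt T$ throughout.

| Memory | Optimal regret, up to $\operatorname{poly}(d,\log T)$ |
|---|---|
| $S\le T^{1/d}$ | $T^{d/(d+1)}\,S^{-1/(d+1)}$ |
| $T^{1/d}\le S\le T^{1-1/d}$ | $T^{1-1/(2d)}\,S^{-1/2}$ |
| $S\ge T^{1-1/d}$ | $\sqrt T$ |

Doubling the memory therefore helps more after the first threshold than before it. In the first regime, our learner uses extra memory only to test more hypotheses in parallel. In the second, it also uses a buffer of examples to repair hypotheses that are only roughly correct.

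The same tradeoff holds on every interval, and hence on every sliding window. Low-memory interval regret for finitely many experts was studied in [PR23, BGW+26].

**Corollary 2.** *For $S\ge Cd\log^7T$, a single learner with $S$ words has expected regret $\operatorname{poly}(d,\log T)\cdot R_d(|I|,S)$ on every interval $I\subseteq[T]$ of a fixed sequence.*

Against white-box adversaries, we can describe the tradeoff for each class separately. Let $\mathcal E_H(\varepsilon)$ be the base-2 logarithm of the least number of sup-norm balls of radius $\varepsilon$ that cover the convex hull $\operatorname{conv}(H)\subseteq[0,1]^X$.

**Theorem 3.** *Let $H$ have Littlestone dimension at most $d$, and let $1/T\le\varepsilon\le1/4$.*

*(a) Every learner with $b<\mathcal E_H(\varepsilon)-\log_2T$ bits has expected regret at least $\varepsilon T$ against some white-box adversary.*

*(b) There is a deterministic learner with $O(d\log^3T)\cdot(\mathcal E_H(\varepsilon)+\log T)$ bits whose regret on every sequence is $O(\sqrt{dT\log T}+\varepsilon T\log T)$.*

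Finally, we determine the worst case in each dimension.

**Theorem 4.** *Fix $d\ge1$, and let $S\ge C\log T$. Over classes of Littlestone dimension at most $d$, the worst-case optimal regret with $S$ words against a white-box adversary is*
$$\sqrt T+T/S^{(d+1)/(2d)},$$
*up to $\operatorname{polylog}(T)$ factors and constants depending on $d$.*

Thus regret about $\sqrt T$ takes memory $T^{(d-1)/d}$ against oblivious adversaries and $T^{d/(d+1)}$ against white-box adversaries. The gap is polynomial in every dimension.

Our results concern the information kept between rounds, and we make no claim about running time. An adversary who sees only the learner's sampled predictions lies between our two models. We do not determine its tradeoff.

## 2 Technical Overview

### 2.1 Why Existing Approaches Fall Short

**Reducing to finitely many experts.** The reduction of [BPS09] replaces $H$ by about $T^d$ experts. One would like to run the algorithm of [PR23] on them, but that algorithm must be able to wake any expert at any time. The state of these experts depends on examples that have been discarded. Moreover, $\sqrt{nT}$ is vacuous for $n=T^d$.

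**Known memory–sample lower bounds.** Dagan and Shamir [DS18] prove a tight bound on the product of memory and sample size. They require the signal to be polynomially small in the number of hypotheses, which excludes our parameters. Branching-program arguments [Raz17, GKLR21] allow a large signal, and the optimal memory threshold for noisy parity was proved very recently [LPN27a, LPN27b]. That threshold concerns sample sizes up to a small power of the number of hypotheses. Theorem 1 needs the exact power, together with the dependence on memory.

### 2.2 The Algorithm for Oblivious Adversaries

As in [PZ23, PR23], we sample candidates into a pool and evict those that do not beat a benchmark. Our candidates are themselves randomized learners. As in the boosting procedure of [BGW+26], their updates never depend on the outer algorithm's decisions, so fixing their coins fixes their predictions.

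The pool has $O(\log T)$ layers whose sampling rates double, and each layer is judged only against the layers below it. A candidate can beat the first $i$ layers only if its score exceeds that of every survivor in layer $i$. Few candidates can beat a random sample, so layer $i+1$ is small. This resembles the sampling lemma of [KKT95]. The scores depend on earlier samples, which we handle by a union bound over thresholds, as in [BY20].

We use the pool twice. In dimension one, the hypotheses deviate from a default predictor on disjoint sets. The pool then acts as a signed version of the heavy-hitter algorithms of [MG82, EV02] and attains regret about $\sqrt T$. In dimension $d$, a weak learner guesses $d-1$ times at which to update the Standard Optimal Algorithm, which reduces the dimension to one. A second pool, analyzed by a dyadic walk adapted from [PR23], boosts its small success probability.

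A guess that disagrees with the comparator on a $\delta$ fraction of rounds has probability about $\delta^{d-1}$. A buffer of $S$ examples reduces its average regret to $\varepsilon=\min\{\delta,\sqrt{\delta/S}\}$. Running $S$ guesses at once gives regret about $\varepsilon T+\varepsilon^{-1}(1+\delta^{1-d}/S)$, and optimizing $\delta$ gives $R_d(T,S)$.

### 2.3 The Lower Bound for Oblivious Adversaries

We plant a noisy hyperplane in $\mathbb F_q^d$. Following [Raz17], we truncate the likelihood ratio of each hyperplane given the memory state, and take a union bound over states. Two further steps make this tight. First, the cap at time $t$ depends on the binary expansion of $t$. Exceeding it requires progress within a window whose average length is only $O(\log T)$. Second, we control unusually informative examples by Maurey's empirical method, used as in [RV08], which avoids a union bound over states for those examples.

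### 2.4 The White-Box Setting

The lower bound is a counting argument in the style of [PZ23]. If no memory state predicts close to some mixture of hypotheses, the adversary can make that mixture win every round. For the upper bound, we use the minimax value as a potential [RSS12]. It is Lipschitz in the cumulative losses, so these can be compressed by merge-and-reduce [BCEG07]. The two bounds involve covering numbers of dual convex bodies, which we relate by the convexified packing method of [BPST89, AMST04]. The exponent in Theorem 4 comes from discrepancy theory, as does a related exponent in boosting [AGHM21].

## 3 Preliminaries

**Notation.** Write $\ell_t(p)=|p-y_t|$, which is affine in $p\in[0,1]$, and $\ell_t(h)=\ell_t(h(x_t))$. The *regret to $h$* on an interval is the sum of $\ell_t(p_t)-\ell_t(h)$ over that interval. A *dyadic interval* has the form $[j2^k+1,(j+1)2^k]$.

In the upper bounds, we assume that $T$ is a sufficiently large power of two and set $L=\log_2T$. This loses nothing, because padding the sequence with examples labeled by $h$ cannot decrease the regret to $h$. In Sections 4–6, $\varepsilon$ is a power of two in $[1/T,1/2]$.

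### 3.1 The Memory Model

Memory is the state carried from one round to the next. The learner knows $H$, $T$ and the round number. Within a round, it may compute freely and toss fresh coins. A learner with $b$ bits has at most $2^b$ states. On a finite domain, $S$ words amount to at most $S\log_2(2|X|+2T)$ bits, and our lower bounds allow these bits to be used arbitrarily. A white-box adversary sees the state at the start of each round, but not the coins of that round.

### 3.2 Concentration Inequalities

**Proposition 3.1** (Bernstein). *Consider $m$ i.i.d. random variables that have variance at most $v$ and lie within $R$ of their mean. Their average deviates from the mean by at least $u$ with probability at most $2\exp\big(-mu^2/(2v+2Ru/3)\big)$.*

**Proposition 3.2.** *Let $A_1,\dots,A_n$ be events adapted to a filtration $(\mathcal F_j)$. Let $K$ be the number that occur, and let $\pi=\sum_j\Pr[A_j\mid\mathcal F_{j-1}]$. For every $\lambda\ge0$,*
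$$\Pr[K=0\text{ and }\pi\ge\lambda]\le e^{-\lambda},\qquad\Pr[K\ge2\pi+\lambda]\le e^{-\lambda}.$$

*Proof.* We have $(1-p)e^p\le1$ and $1+(e-1)p\le e^{2p}$. Hence the running values of $\mathbf 1[K=0]e^{\pi}$ and $e^{K-2\pi}$ are supermartingales. Apply Markov's inequality. ∎

### 3.3 The Standard Optimal Algorithm and Expert Aggregation

For $V\subseteq H$, let $V^{x,y}=\{h\in V:h(x)=y\}$. The Littlestone dimension is defined recursively. We set $\operatorname{Ldim}(\emptyset)=-1$. A nonempty class has dimension at least $0$, and it has dimension at least $k+1$ if, for some $x$, both $V^{x,0}$ and $V^{x,1}$ have dimension at least $k$. The dimension equals the optimal deterministic mistake bound on realizable sequences, and it is at least the VC dimension [Lit88].

Let $\mathrm{SOA}_V(x)$ be the label $y$ maximizing $\operatorname{Ldim}(V^{x,y})$, with ties broken toward $0$. To *refute $V$ at $x$* is to replace $V$ by $V^{x,1-\mathrm{SOA}_V(x)}$. This lowers the dimension of a nonempty class.

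For a block of $m$ rounds, there is one *block expert* for each set of at most $d$ positions. It starts with $V=H$ and predicts $\mathrm{SOA}_V$, except that at its chosen positions it predicts the opposite label and refutes $V$.

**Proposition 3.3** ([BPS09]). *There are at most $(m+1)^d$ block experts. If $\operatorname{Ldim}(H)\le d$, every $h\in H$ agrees with one of them throughout the block.*

**Proposition 3.4** ([CL06, CMS07]). *Predict with a weighted average of $n$ experts, and let $0<\eta\le1/2$.*

1. *(Hedge) With weights $\exp(-\eta\sum_{\tau<t}\ell_\tau(e))$, the regret to each expert $e$ on the first $w$ rounds is at most $(\ln n)/\eta+\eta w$.*
2. *(Prod) Given reference predictions $u_t$, let $g_t(e)=\ell_t(u_t)-\ell_t(e)$. With weights $\prod_{\tau<t}(1+\eta g_\tau(e))$, that regret is at most $(\ln n)/\eta+\eta\sum_{t\le w}g_t(e)^2$.*

## 4 Our Building Block: A Layered Pool of Candidates

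### 4.1 Bettors

Each candidate enters the prediction through a *bettor*, a variant of the methods of [EKMW08, OP16]. We compose these two-way mixtures in sequence, as is also done in [AFK+26].

A bettor has a *rate* $\eta$, which is a power of two in $[1/T,1/2]$, and a *wealth* $z$, initially $\zeta=T^{-4}$. Given an incoming prediction $u$ and advice $v$, it outputs $(1-\eta z)u+\eta zv$. It is then *offered* the gain $g=\ell_t(u)-\ell_t(v)$ and *earns* $\eta zg$, which is exactly the amount by which it reduced the loss.

The bettor adds its earnings to $z$, rounds up to a multiple of $\zeta$, and *deposits* any wealth above $1/\eta$. Thus $0<\eta z\le1$ whenever it plays. When it is removed, it deposits all its wealth.

**Lemma 4.1.** *A bettor has the following properties.*

1. *Its earnings in any interval are at most its deposits in that interval plus its wealth at the end.*
2. *At any time, its total deposits are at most its total earnings plus $(T+1)\zeta$.*
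3. *After it has played $n$ rounds, the sum of the offered gains is at most its total deposits plus $4L/\eta+\eta n$.*

*Proof.* Wealth plus deposits changes only through earnings, the initial $\zeta$, and at most $T$ upward roundings. This gives the first two claims.

Earning raises $\ln z$ by at least $\ln(1+\eta g)\ge\eta g-\eta^2$. Depositing an excess $D$ lowers it by $\ln(1+\eta D)\le\eta D$. Before removal, $\ln z$ has grown by at most $\ln(1/(\eta\zeta))\le4L$. Summing and dividing by $\eta$ gives the third claim. ∎

### 4.2 The pool algorithm

Fix the sequence of examples. An instance of the pool is specified by the following data.

- Each round has a *default prediction* $p_t^0$ and a *key* $\kappa_t$. Both are fixed functions of $x_t$.
- There are at most $2T$ *slots*, in a fixed order of nondecreasing start time. Slot $a$ has a start time $s_a$ and a set of *checkpoints* in $[s_a,T]$.
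- Each slot has a distribution over *candidates*. A candidate $c$ is a learner started at $s_a$ with its coins fixed, together with a rate $\eta(c)\ge\varepsilon$. Its key is $\kappa_{s_a}$, and it is *awake* in the rounds $t\ge s_a$ with that key. Its predictions $c_t$ depend only on its coins and the examples.
- There is a *margin* $M\ge0$ and a top sampling probability $r\le1$.

There are $J=L+1$ layers, and layer $i$ samples with probability $r_i=2^{i-J}r$. Let $B_t^i$ be the total deposits of layer $i$ through round $t$. Define the integer-valued benchmarks
$$\Gamma_t^0=\lfloor2\varepsilon t\rfloor,\qquad\Gamma_t^i=\Gamma_t^{i-1}+\lfloor B_t^i\rfloor.$$
For a candidate $c$ of slot $a$, whether sampled or not, let $n_t(c)$ be the number of its awake rounds up to $t$. Let $G_t(c)$ be the sum of $\ell_\tau(p_\tau^0)-\ell_\tau(c_\tau)$ over those rounds. Its *excess* over benchmark $i$ is
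$$E_t^i(c)=G_t(c)-(\Gamma_t^i-\Gamma_{s_a-1}^i).$$

> **Algorithm 1: the layered pool, round $t$.**
> 1. For each layer $i$ and each slot starting at $t$, independently with probability $r_i$, draw a candidate and add it to layer $i$ with a new bettor of its rate.
> 2. Pass $p_t^0$ through the bettors of the awake candidates, ordered by layer and then by slot. Each bettor takes its candidate's prediction as advice. Predict the result.
> 3. Observe $y_t$ and update these bettors.
> 4. For $i=1,\dots,J$, remove each candidate $c$ of layer $i$ that has $t$ as a checkpoint and satisfies $E_t^{i-1}(c)\le M$. Then compute $\Gamma_t^i$.

In both applications, default and candidate predictions are multiples of $1/T$. The bookkeeping therefore takes $O(1)$ words per candidate and per layer. Candidates toss their coins as they run, and we fix the coins only for the analysis.

### 4.3 The analysis of the pool

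For $h\in H$, define $\Phi_t(h)=\sum_{\tau\le t}(\ell_\tau(p_\tau^0)-\ell_\tau(h))-\Gamma_t^J$.

**Lemma 4.2.** *The regret of the pool to $h$ on $[1,t]$ is at most $\Phi_t(h)+2\varepsilon t+1$. Also, $0\le\Gamma_t^i\le2T+1$.*

*Proof.* The total earnings equal the default loss minus the pool's loss, which is at most $t$. There are at most $2TJ$ bettors, so by Lemma 4.1(2) the total deposits exceed the total earnings by at most $1$. Finally, $\Gamma_t^J$ is at most the total deposits plus $2\varepsilon t$. ∎

Call $c$ *$i$-strong at $t$* if $t$ is one of its checkpoints and $E_{t'}^i(c)>M$ at all its checkpoints $t'\le t$. Deposits are nonnegative, so an $i$-strong candidate is also $(i-1)$-strong.

Let $N_t^i$ be the number of candidates sampled into layer $i$ that are $(i-1)$-strong at $t$. These are the candidates that survive a checkpoint at $t$. Let $Z_t^i(\kappa)$ be the total wealth, at the end of round $t$, of the bettors with key $\kappa$ in layers $1,\dots,i$. Put
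$$\mu_t^i=\sum_a\Pr_c[c\text{ is }i\text{-strong at }t],\qquad\sigma_t(c)=\frac{4L}{\eta(c)}+\eta(c)n_t(c)-2\varepsilon(t-s_a+1)+J+1.$$
Here and below, $\Pr_c$ refers to a fresh candidate of slot $a$, with the execution held fixed.

**Lemma 4.3.** *With probability at least $1-2T^{-4}$, for all $i\in[J]$ and $t\in[T]$,*
$$\sum_a\Pr_c\big[c\text{ is }i\text{-strong at }t\text{ and }E_t^i(c)>Z_t^i(\kappa_{s_a})+\sigma_t(c)\big]\le\frac{5L}{r_i},\tag{1}$$
$$N_t^i\le2r_i\mu_t^{i-1}+5L.\tag{2}$$
*In particular, $N_t^1\le4+5L$.*

*Proof.* Fix $i$ and $t$, and condition on all the randomness of the lower layers. This fixes their entire execution, since later bettors never affect earlier ones and removals depend only on lower layers. By Proposition 3.2, (2) fails with probability at most $e^{-5L}$.

To prove (1), reveal the slots of layer $i$ in order, including all the coins of each sampled candidate. Let $U_a$ be the total wealth at the end of round $t$ of the bettors that have key $\kappa_{s_a}$ and precede position $(i,a)$. Both $U_a$ and $\Gamma_{s_a-1}^i$ are determined before slot $a$ is revealed. Hence so is the score function
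$$V_a(c)=\Gamma_{s_a-1}^i+G_t(c)-U_a-\sigma_t(c).$$

Suppose that $c$ is sampled at $(i,a)$ and is $(i-1)$-strong at $t$. It is then present throughout $[s_a,t]$. The quantity $G_t(c)$ equals the gains offered to its bettor plus the earnings on $[s_a,t]$ of the preceding bettors with the same key. Parts 1 and 3 of Lemma 4.1 give
$$G_t(c)\le\sum_{j\le i}(B_t^j-B_{s_a-1}^j)+U_a+\frac{4L}{\eta(c)}+\eta(c)n_t(c).$$
The floors in $\Gamma^i$ cost at most $J+1$, so $V_a(c)\le\Gamma_t^i$.

For an integer $v\in[0,2T+1]$, let $A_{a,v}$ be the event that slot $a$ samples a candidate that is $(i-1)$-strong at $t$ and has $V_a(c)>v$. Write its conditional probability as $r_i\pi_{a,v}$. Apply Proposition 3.2 to each $v$. Except with probability $(2T+2)e^{-5L}$, every $v$ for which no $A_{a,v}$ occurs satisfies $\sum_a\pi_{a,v}\le5L/r_i$.

We have just shown that $v=\Gamma_t^i$ is such a value. Every candidate counted in (1) is $(i-1)$-strong, and it has $V_a(c)>\Gamma_t^i$ because $U_a\le Z_t^i(\kappa_{s_a})$. This proves (1). A union bound over $i$ and $t$, with $e^{-5L}\le T^{-7}$, gives the stated probability. The last claim follows from $r_1\le1/T$ and $\mu_t^0\le2T$. ∎

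In each application, we bound the pool size on the event of Lemma 4.3. If that bound is ever exceeded, the learner discards the pool and predicts $0$ from then on. The memory bounds therefore hold with certainty.

## 5 Achieving $\sqrt T$ Regret in Dimension One

**Proposition 5.1.** *Let $\operatorname{Ldim}(V)\le1$. There is a learner with $O(L^3)$ words such that, with probability at least $1-2T^{-4}$, its regret to every $h\in V$ on every prefix $[1,t]$ is at most $2\varepsilon t+O(L^3/\varepsilon)$.*

*Proof.* Use the default $p_t^0=\mathrm{SOA}_V(x_t)$ and the key $\kappa_t=V^{x_t,1-p_t^0}$. This class has dimension at most $0$, so it has at most one element. Thus $h\in V$ differs from the default exactly in the rounds with key $\{h\}$. We store a key by storing an example that has it.

There is one slot for each round $s$, with checkpoints $s,s+1,\dots,T$. Its candidate predicts $1-p_t^0$ whenever it is awake. The rate is uniform among the at most $L$ powers of two in $[\varepsilon,1/2]$. Set $M=0$ and $r=\varepsilon/8$, and assume the event of Lemma 4.3. The excess of a candidate is an integer that does not depend on its rate, so we may speak of strong slots.

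**Counting strong slots.** Fix $t$, and let
$$\rho(\kappa)=\sum_{\tau\le t:\ \kappa_\tau=\kappa}\frac1{t-\tau+1},\qquad\text{so that}\quad\sum_\kappa\rho(\kappa)\le L.$$
Consider a slot $s\le t$ with key $\kappa$, age $w=t-s+1$, and $n\ge1$ awake rounds. Then $n/w\le\rho(\kappa)$. The smallest available rate $\eta\ge1/(2\sqrt n)$ satisfies $\eta\le\varepsilon+1/\sqrt n$. For this rate,
$$\sigma_t(c)\le10L\sqrt n-\varepsilon w\le\frac{25L^2n}{\varepsilon w}\le\frac{25L^2\rho(\kappa)}{\varepsilon}.$$
The rate is drawn with probability at least $1/L$. By (1), at most $5L^2/r_i$ of the $i$-strong slots have excess above $Z_t^i(\kappa)+25L^2\rho(\kappa)/\varepsilon$.

Next, let $s<s'$ be two $i$-strong slots with the same key. Since $s'-1$ is a checkpoint of $s$,
$$E_t^i(s)-E_t^i(s')=E_{s'-1}^i(s)>0.$$
The strong slots of one key therefore have distinct positive integer excesses. So key $\kappa$ contributes at most $Z_t^i(\kappa)+25L^2\rho(\kappa)/\varepsilon$ further strong slots.

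Let $K=\sum_iN_t^i$ be the pool size after round $t$. Each bettor has wealth at most $1/\varepsilon$. Summing over keys gives
$$\mu_t^i\le\frac{5L^2}{r_i}+\frac{K+25L^3}{\varepsilon}.\tag{3}$$

**Memory analysis.** Substitute (3) into (2) and sum over layers, using $\sum_ir_i\le\varepsilon/4$. This gives
$$K\le J(20L^2+5L)+\tfrac12(K+25L^3).$$
Hence $K=O(L^3)$, and then (3) gives $\mu_t^J=O(L^3/\varepsilon)$.

**Regret analysis.** The integer sequence $\Phi_\tau(h)$ starts at $0$. It increases by at most $1$ per round, and only in rounds with key $\{h\}$. For each integer $0\le j<\Phi_t(h)$, let $s-1$ be the last time before $t$ at which the sequence is at most $j$. Then $\Phi_{s-1}(h)=j$, slot $s$ has key $\{h\}$, and this slot is $J$-strong at $t$. Different values of $j$ give different slots, so $\Phi_t(h)\le\mu_t^J$. Lemma 4.2 completes the proof. ∎

## 6 Boosting to the Full Tradeoff

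### 6.1 Boosting a small success probability

Fix the example sequence and a comparator $h\in H$. Call a learner *$(\rho,\varepsilon',C_0)$-good* if the following holds for every start time $s$. With probability at least $\rho$, a copy started at $s$ has regret to $h$ at most $\varepsilon'(t-s+1)+C_0$ on $[s,t]$, simultaneously for all $t\in[s,T]$.

**Lemma 6.1.** *Suppose a $(\rho,\varepsilon',C_0)$-good learner predicts multiples of $1/T$. Then a pool that keeps $O(L^3)$ copies of it has, with probability at least $1-2T^{-4}$, regret to $h$ at most*
$$(\varepsilon'+2\varepsilon)T+O\Big(\frac L\rho\Big(C_0+\frac{L^3}{\varepsilon}\Big)\Big).$$

*Proof.* Use a single key and the default $0$. There is one slot for each dyadic interval $I\subseteq[T]$, starting at the left end of $I$. Its checkpoints are the right ends of the dyadic intervals containing $I$, including $I$ itself. A candidate is a fresh copy of the learner with rate $\varepsilon$. Set
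$$r=1,\qquad K=J(L+1)(25L+1),\qquad M=(K+4L)/\varepsilon+J+1,$$
and assume the event of Lemma 4.3.

**Memory analysis.** We show by induction on $i$ that $N_t^i\le25L$ and $\mu_t^i\le5L/r_i$ for all $t$. The first bound holds for $i=1$. Suppose it holds in layers $1,\dots,i$.

Consider a candidate in one of these layers after round $t$. Its interval $I$ may contain $t$, which is true of at most $L+1$ slots. Otherwise, $I$ lies inside one of the at most $L+1$ maximal dyadic subintervals of $[1,t]$, and the candidate survived a checkpoint at the right end of that subinterval. Each of these layers thus holds at most $(L+1)(25L+1)$ candidates.

It follows that $Z_t^i+\sigma_t(c)\le M$. Now (1) gives $\mu_t^i\le5L/r_i$, and (2) gives $N_t^{i+1}\le25L$. This completes the induction, and the pool size is at most $K$.

**Regret analysis.** Let $\Psi_t=\Phi_t(h)-\varepsilon't$. Call a dyadic interval with left end $s$ *bad* if $\Psi_t-\Psi_{s-1}>M+C_0$ at each of its checkpoints $t$. A successful copy started at $s$ satisfies $E_t^J(c)\ge\Psi_t-\Psi_{s-1}-C_0$. If its interval is bad, it is therefore $J$-strong at $T$. Since $\mu_T^J\le5L$, there are at most $5L/\rho$ bad intervals.

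Starting from $[T]$, split every bad interval of length greater than one into its two halves, and recurse. This produces a partition $\mathcal D$ with at most $1+5L/\rho$ parts.

We walk through $\mathcal D$ from left to right. Suppose we are at the left end $s$ of $I\in\mathcal D$. If $I$ is bad, it is a single round, over which $\Psi$ grows by at most $1$. Otherwise, we jump to a checkpoint $t$ of $I$ with $\Psi_t-\Psi_{s-1}\le M+C_0$. This $t$ is the right end of $I$ or of an ancestor of $I$, so it is the right end of a part of $\mathcal D$.

Each step passes at least one part. Hence $\Psi_T\le|\mathcal D|(M+C_0)$, and Lemma 4.2 gives the claim. ∎

### 6.2 The weak learner

> **Algorithm 2: Guess.** Start with $V=H$.
> 1. *Reference stage.* Repeat the following phase $d-1$ times. Draw $\tau$ with $\Pr[\tau=w]=1/(2Lw)$ for $w\in[T]$, and $\tau=\infty$ otherwise. Predict $\mathrm{SOA}_V$ for $\tau$ rounds, and refute $V$ at the instance of the last of these rounds.
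> 2. *Final stage.* Run the learner of Proposition 5.1 on $V$.

We store $V$ through its refutation instances and their times, so Guess uses $O(d+L^3)$ words. Note that $\Pr[\tau=\infty]\ge1/2$.

**Lemma 6.2.** *For every start time and every $\delta\in(0,1]$, both of the following hold with probability at least $\frac12(\delta/2L)^{d-1}$.*

1. *On every prefix of length $w$ of the reference stage, Guess disagrees with $h$ at most $\delta w+d$ times.*
2. *On every prefix of length $w$ of the final stage, its regret to $h$ is at most $2\varepsilon w+O(L^3/\varepsilon)$.*

*Proof.* Consider a phase that begins with $h\in V$. Let $D(w)$ count the disagreements between $\mathrm{SOA}_V$ and $h$ in the next $w$ rounds. If $D(w)\le\delta w$ until the horizon, call $\tau=\infty$ correct.

Otherwise, let $w^*$ be the least $w$ with $D(w)>\delta w$. Call $\tau$ correct if it is the position of one of these $D(w^*)$ disagreements. This has probability at least $D(w^*)/(2Lw^*)\ge\delta/(2L)$.

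In either case, a correct choice keeps $h$ in $V$ and gives $D(w)\le\delta w+1$ throughout the phase. All choices are correct with probability at least $(\delta/2L)^{d-1}$, which gives the first claim. If the final stage is then reached, we have $h\in V$ and $\operatorname{Ldim}(V)\le1$. Proposition 5.1 gives the second claim with conditional probability at least $1/2$. ∎

The next lemma uses additional memory both for parallel guesses and for a buffer.

**Lemma 6.3.** *Let $m\le T$ be a positive integer with $m\varepsilon^2\le dL$, and let $\delta=\max\{\varepsilon,\ m\varepsilon^2/(dL)\}$. There is a learner with $O(m(d+L^3))$ words that predicts multiples of $1/T$ and is $(\rho,3\varepsilon,O(dL^3/\varepsilon))$-good, where*
$$\rho=\tfrac14\min\{1,\ m(\delta/2L)^{d-1}\}.$$

*Proof.* Run $m$ independent copies of Guess. If $\delta<2\varepsilon$, a copy satisfying Lemma 6.2 has regret at most $2\varepsilon w+d$ on the first $w$ rounds of its reference stage.

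If $\delta\ge2\varepsilon$, divide the rounds since the start into blocks of length $m$, and store the current block. In each block of its reference stage, a copy now predicts by Prod over the block experts. It uses its own SOA predictions as the reference and the rate $\eta=\varepsilon/\delta\le1/2$. The weights can be recomputed from the stored block and the copy's refutations, so they need no further memory.

For the block expert that agrees with $h$, the squared gain is nonzero only where the reference disagrees with $h$. By Propositions 3.3 and 3.4, a copy satisfying Lemma 6.2 has regret at most
$$\eta(\delta w+d)+\Big(\frac wm+1\Big)\frac{dL}{\eta}\le2\varepsilon w+d+\frac{dL}{\varepsilon}$$
on the first $w$ rounds of its reference stage.

In both cases, such a copy has regret $2\varepsilon w+O(dL^3/\varepsilon)$ on every prefix of length $w$ of its whole run. At least one copy satisfies Lemma 6.2 with probability at least $\rho$. Round the predictions of the copies to multiples of $1/T$, combine them by Hedge with rate $\varepsilon$, and round again. This adds at most $\varepsilon w+L/\varepsilon+2$ to the regret and $O(m)$ words to the memory. ∎

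### 6.3 Finalizing the proof of Theorem 1(a)

Let $m=\min\{T,\lfloor S/(CdL^6)\rfloor\}$, and put
$$\varepsilon_1=2L(mT)^{-1/(d+1)},\qquad\varepsilon_2=L\sqrt{2d/m}\;T^{-1/(2d)}.$$
Let $\varepsilon$ be $\max\{T^{-1/2},\min\{\varepsilon_1,\varepsilon_2\}\}$ rounded up to a power of two. We show that regret $O(dL^4\varepsilon T)$ is achievable. This is trivial if $\varepsilon>1/2$.

If $m\varepsilon^2>dL$, store the current block of $m$ examples and run Hedge with rate $\varepsilon$ over the block experts, restarting in each block. The regret is at most $\varepsilon T+\lceil T/m\rceil dL/\varepsilon\le3\varepsilon T$.

Otherwise, apply Lemma 6.1 to the learner of Lemma 6.3, taking $h$ to be a best hypothesis. The memory is $O(mdL^6)$ words, which is at most $S$ for large $C$. The regret is at most
$$5\varepsilon T+O\Big(\frac{dL^4}{\varepsilon}\max\Big\{1,\frac{(2L/\delta)^{d-1}}m\Big\}\Big).$$
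We claim that the maximum is at most $\varepsilon^2T$. We have $1\le\varepsilon^2T$ by the choice of $\varepsilon$. Moreover,
$$m\varepsilon^2\Big(\frac\delta{2L}\Big)^{d-1}\ge\max\Big\{m\Big(\frac\varepsilon{2L}\Big)^{d+1},\ \Big(\frac{m\varepsilon^2}{2dL^2}\Big)^d\Big\}\ge\frac1T,$$
because $\varepsilon\ge\varepsilon_1$ or $\varepsilon\ge\varepsilon_2$. This proves the claim.

Finally, $\varepsilon T=O(\sqrt d\,L)\,R_d(T,m)$ and $R_d(T,m)=O(\sqrt d\,L^3)\,R_d(T,S)$. ∎

### 6.4 Interval regret

*Proof of Corollary 2.* We use the dyadic reduction of [DGS15]. On each dyadic interval $I$, run a fresh learner from Theorem 1(a) with horizon $|I|$ and $\Theta(S/L)$ words. Give it a bettor of rate $\Theta(|I|^{-1/2})$. In each round, pass the prediction $0$ through the $L+1$ current bettors, from the longest interval to the shortest.

By parts 2 and 3 of Lemma 4.1, the output of the bettor for $I$ has loss on $I$ at most that of its learner plus $O(L\sqrt{|I|})$. The later bettors that play during $I$ live entirely inside $I$. By part 2, their total earnings are at least $-1$. This proves the claim for dyadic intervals. Every other interval is a disjoint union of at most $2L$ dyadic intervals. ∎

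## 7 A Matching Lower Bound at Every Memory Size

### 7.1 The hard instance

Let $q$ be a power of two, $X=\mathbb F_q^d$ and $N=q^d$. For $\theta\in\mathbb F_q^d$, let $h_\theta$ be the indicator of the hyperplane
$$x^{(d)}=\theta_1x^{(1)}+\dots+\theta_{d-1}x^{(d-1)}+\theta_d.$$
This class has Littlestone dimension at most $d$. To see this, predict $1$ only if every $\theta$ consistent with the positive examples so far does. On a realizable sequence, each mistake lowers the dimension of the affine space of such $\theta$.

Let $\psi_\theta=h_\theta-1/q$, and take inner products under the uniform distribution on $X$. Distinct parallel hyperplanes are disjoint, and nonparallel ones meet in a $1/q^2$ fraction of $X$. The Gram matrix of the $\psi_\theta$ is thus block diagonal, with blocks $I/q-\mathbf 1\mathbf 1^{\top}/q^2$. Its norm is at most $1/q$, so
$$\Big\|\sum_\theta w_\theta\psi_\theta\Big\|_2^2\le\frac1q\sum_\theta w_\theta^2,\qquad\sum_\theta\langle g,\psi_\theta\rangle^2\le\frac{\|g\|_2^2}q.\tag{4}$$

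Under $P_\theta$, the examples are i.i.d., $x$ is uniform, and $\Pr[y=1\mid x]=(1+\beta\psi_\theta(x))/2$. A predictor $g:X\to[0,1]$ then has expected loss $\frac12-\beta\langle g,\psi_\theta\rangle$. Under the null distribution $P_\varnothing$, the instances are uniform and the labels are independent fair coins.

**Proposition 7.1.** *There is an absolute constant $c>0$ with the following property. Let $d\ge2$, $q\ge256$ and $1\le b\le T$. Set*
$$\Lambda=\lceil\log_2(2TN)\rceil,\qquad\beta=\frac c{\Lambda^4}\min\Big\{1,\sqrt{\frac qb},\sqrt{\frac{qN}{bT}}\Big\}.$$
*Every learner with $b$ bits has expected regret at least $\beta T/(2q)$ under $P_\theta$, on average over $\theta$.*

Fix the learner's coins. Its state $\omega_t$ after round $t$ is then a function of $t$, $\omega_{t-1}$ and $(x_t,y_t)$. In Sections 7.2 and 7.3, probabilities and expectations are under $P_\varnothing$ unless indicated otherwise.

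### 7.2 Truncated likelihood ratios

Define the cap $\gamma_t=1+\operatorname{ones}(t)/\Lambda\in[1,2]$, where $\operatorname{ones}(t)$ counts the ones in the binary expansion of $t$. Set $f_0=1$. For each reachable state $\omega$, let
$$\tilde f_t(\theta,\omega)=\mathbb E\big[f_{t-1}(\theta,\omega_{t-1})\big(1+\beta(2y_t-1)\psi_\theta(x_t)\big)\ \big|\ \omega_t=\omega\big],\qquad f_t=\min\{\tilde f_t,\gamma_t\}.$$
Without the caps, this recursion computes the likelihood ratio of the state. By induction,
$$P_\varnothing(\omega_t=\omega)\,f_t(\theta,\omega)\le P_\theta(\omega_t=\omega).\tag{5}$$
The mass removed in round $t$, averaged over $\theta$, is
$$\Delta_t=\frac1N\sum_\theta\mathbb E\big(\tilde f_t(\theta,\omega_t)-\gamma_t\big)_+.$$
Thus $\frac1N\sum_\theta\mathbb Ef_t(\theta,\omega_t)=1-\sum_{j\le t}\Delta_j$. Our goal is to show that little mass is removed.

Fix $t$, let $W$ be the largest power of two dividing $t$, and put $t'=t-W$. Then $\gamma_t=\gamma_{t'}+1/\Lambda$. For a nonempty set $U$ of parameters, define
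$$F_j^U=1+\frac1{|U|}\sum_{\theta\in U}f_j(\theta,\omega_j),\qquad A_j^U(x)=\frac1{|U|}\sum_{\theta\in U}f_{j-1}(\theta,\omega_{j-1})\psi_\theta(x),$$
$$\xi_j^U=\beta(2y_j-1)A_j^U(x_j)/F_{j-1}^U.$$
Define $\tilde F_j^U$ like $F_j^U$, with $\tilde f_j$ in place of $f_j$. Note that $|A_j^U|\le2$ and $|\xi_j^U|\le\beta$.

**Lemma 7.2.** $\tilde F_t^U\le(1+\gamma_{t'})\,\mathbb E\big[\exp\big(\sum_{j=t'+1}^t\xi_j^U\big)\mid\omega_t\big]$.

*Proof.* Let $\Pi_j=\prod_{i=t'+1}^j(1+\xi_i^U)$. We show by induction that $F_j^U\le(1+\gamma_{t'})\mathbb E[\Pi_j\mid\omega_j]$, and that $\tilde F_j^U$ obeys the same bound for $j>t'$. The case $j=t'$ is the cap.

For the step, we have $F_j^U\le\tilde F_j^U=\mathbb E[F_{j-1}^U(1+\xi_j^U)\mid\omega_j]$. The new example is independent of the past, so
$$\mathbb E[\Pi_{j-1}\mid\omega_{j-1}]\,(1+\xi_j^U)=\mathbb E[\Pi_j\mid\omega_{j-1},x_j,y_j].$$
These three variables determine $\omega_j$, and the tower rule completes the step. Finally, use $1+\xi\le e^\xi$. ∎

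Set $k=100b\Lambda^2$ and $n_W=10^4\Lambda kW\beta^2/q$. The real number $n_W$ may be smaller than one.

**Lemma 7.3.** *Let $\mathcal U$ be a fixed nonempty family of at most $2^b$ sets, each of size greater than $n_W$. Let $Y=\max_{U\in\mathcal U}\sum_{j=t'+1}^t\xi_j^U$. For all $\lambda\ge0$,*
$$\Pr\Big[Y>\frac1{8\Lambda}+\frac\lambda{40\Lambda^2}\Big]\le2\Lambda e^{-\lambda}.$$

*Proof.* By (4), $\|A_j^U\|_2^2\le\nu:=4/(qn_W)$ for every $U\in\mathcal U$ and every history. Let $a_0=1/(k\beta)$. Call round $j\in(t',t]$ *light* for $U$ if $|A_j^U(x_j)|\le a_0$, and *heavy* otherwise.

**Light rounds.** Let $\xi'_j$ equal $\xi_j^U$ in light rounds and $0$ in heavy rounds. It has conditional mean zero because $y_j$ is a fair coin. Since $|k\xi'_j|\le1$, the conditional expectation of $e^{k\xi'_j}$ is at most $1+k^2\beta^2\nu$. Apply Markov's inequality and a union bound over $\mathcal U$. Except with probability $e^{-\lambda}$, every $U$ satisfies
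$$\sum_{j\text{ light}}\xi_j^U\le k\beta^2\nu W+\frac{b+\lambda}k.\tag{6}$$

**Heavy rounds.** Consider the levels $a\in\{a_0,2a_0,4a_0,\dots\}$ with $a<2$. There are at most $\Lambda$ of them, since $k\beta\le T$ for small $c$. Fix a level, let $K_a^U$ count the rounds with $|A_j^U(x_j)|>a$, and set
$$m_a=\Big\lceil512\Lambda\Big(\frac1a+\frac1{qa^2}\Big)\Big\rceil.$$
For a tuple $Q$ of $m_a$ parameters, define $A_j^Q$ by averaging over $Q$ instead of $U$.

We claim that for every realization of the stream and every $U$, some tuple $Q$ satisfies
$$|A_j^Q(x)-A_j^U(x)|\le\tfrac14\max\{a,|A_j^U(x)|\}\quad\text{for all }j\in(t',t]\text{ and }x\in X.\tag{7}$$
Draw the entries of $Q$ independently and uniformly from $U$. Fix $j$ and $x$, and let $u=\max\{a,|A_j^U(x)|\}$. Each summand $f\psi$ lies in $[-2,2]$. Since $0\le f\le2$ and $\psi^2\le|\psi|\le\psi+2/q$, its second moment is at most $2u+8/q$. By Proposition 3.1, (7) fails at $(j,x)$ with probability at most
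$$2\exp\Big(-\frac{m_a}{256\,(1/u+1/(qu^2))}\Big)\le2e^{-2\Lambda}.$$
There are at most $TN$ pairs $(j,x)$, and $2TNe^{-2\Lambda}<1$. This proves the claim.

For each fixed tuple $Q$, apply Proposition 3.2 to the events $|A_j^Q(x_j)|>3a/4$. There are at most $e^{m_a\Lambda}$ tuples. Except with probability $e^{-\lambda}$, for every $Q$ simultaneously, the number of these events that occur is at most
$$2\sum_j\Pr_x\big[|A_j^Q(x)|>3a/4\big]+m_a\Lambda+\lambda.$$
Given the realization and $U$, we may therefore choose $Q$ as in (7). Then $|A_j^U(x)|>a$ implies $|A_j^Q(x)|>3a/4$, which in turn implies $|A_j^U(x)|>a/2$. The last event has probability at most $4\nu/a^2$ over a uniform $x$. Hence, for all $U\in\mathcal U$,
$$K_a^U\le8W\nu/a^2+m_a\Lambda+\lambda.$$

Now sum over the levels, using $\sum_a1/a\le2k\beta$ and $\sum_aa\le4$. Except with probability $\Lambda e^{-\lambda}$, every $U$ satisfies
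$$\sum_{j\text{ heavy}}\xi_j^U\le2\beta\sum_aaK_a^U\le32k\beta^2\nu W+O\Big(\beta\Lambda^3+\frac{\Lambda^2k\beta^2}q\Big)+8\beta\lambda.\tag{8}$$

**Combining the bounds.** We have $33k\beta^2\nu W\le1/(75\Lambda)$ and $b/k=1/(100\Lambda^2)$. By the choice of $\beta$, the $O(\cdot)$ term in (8) is $O(c/\Lambda)$. For small $c$, we also have $1/k+8\beta\le1/(40\Lambda^2)$. Adding (6) and (8) proves the lemma. ∎

### 7.3 Bounding the removed mass

**Lemma 7.4.** $\sum_{t\le T}\Delta_t\le1/4$.

*Proof.* Fix $t$. For a state $\omega$, let $U(\omega)=\{\theta:\tilde f_t(\theta,\omega)>\gamma_t\}$. Since $\tilde f_t\le3$, the states with $|U(\omega)|\le n_W$ contribute at most $2n_W/N$ to $\Delta_t$.

If any states remain, their sets form a family $\mathcal U$ as in Lemma 7.3. At such a state, Lemma 7.2 and $\gamma_t=\gamma_{t'}+1/\Lambda$ give
$$\frac1N\sum_\theta(\tilde f_t(\theta,\omega)-\gamma_t)_+\le\tilde F_t^{U(\omega)}-1-\gamma_t\le3\,\mathbb E\Big[\Big(e^Y-1-\frac1{3\Lambda}\Big)_+\ \Big|\ \omega_t=\omega\Big].$$
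Since $e^{1/(4\Lambda)}\le1+1/(3\Lambda)$, these states contribute at most
$$3\int_{1/(4\Lambda)}^\infty e^u\Pr[Y>u]\,du\le3\int_{5\Lambda}^\infty2e^{\lambda/2}\cdot2\Lambda e^{-\lambda}\,\frac{d\lambda}{40\Lambda^2}\le3e^{-2\Lambda}.$$

At most $T/W$ values of $t$ have window length $W$, so the window lengths sum to at most $T\Lambda$. Therefore
$$\sum_{t\le T}\Delta_t\le\frac{2\cdot10^6\,\Lambda^4\,bT\beta^2}{qN}+3Te^{-2\Lambda}\le\frac14$$
for small $c$. ∎

*Proof of Proposition 7.1.* Let $g_\omega$ be the predictor used in round $t+1$ from state $\omega$. By (5), the law of $\omega_t$ under $P_\theta$ splits into a part with density $f_t\le2$ relative to $P_\varnothing$ and a nonnegative remainder. By Lemma 7.4, the remainder has average mass at most $1/4$.

Every predictor has $\langle g,\psi_\theta\rangle\le1/q$. Using (4) and Cauchy–Schwarz on the first part, we get
$$\frac1N\sum_\theta\mathbb E_{P_\theta}\langle g_{\omega_t},\psi_\theta\rangle\le\frac2{\sqrt{qN}}+\frac1{4q}\le\frac3{8q}.$$
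On the other hand, $\langle h_\theta,\psi_\theta\rangle=(1-1/q)/q\ge7/(8q)$. Each round thus contributes at least $\beta/(2q)$ to the expected regret to $h_\theta$. Average over the learner's coins. ∎

### 7.4 Finalizing the proof of Theorem 1(b)

Any class with two distinct hypotheses forces expected regret $\Omega(\sqrt T)$, by repeating a point where they differ with fair random labels. It remains to prove the second term of $R_d$.

Let $b=S\log_2(4\cdot256^dT)$. If $d=1$ or $b>T$, then $R_d(T,b)\le2\sqrt T$. Otherwise, put $q_0=\min\{(bT)^{1/(d+1)},T^{1/d}\}$, and let $q$ be the least power of two that is at least $\max\{256,q_0\}$. Then $q\le256q_0$ and $N\le256^dT$. So $S$ words fit in $b$ bits, and $\Lambda=O(d+\log T)$. We apply Proposition 7.1.

- If $b\le T^{1/d}$, then $q\ge b$ and $qN\ge bT$. Thus $\beta=c\Lambda^{-4}$, and the regret is $\Omega(\Lambda^{-4})\,(T^d/b)^{1/(d+1)}$.
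- If $b>T^{1/d}$, then $N\ge T$. Thus $\beta\ge c\Lambda^{-4}\sqrt{q_0/b}$, and the regret is $\Omega(\Lambda^{-4})\,T^{1-1/(2d)}/\sqrt b$.

In every case, some i.i.d. input forces regret $\Omega(R_d(T,b)/(d+\log T)^4)$. The theorem follows from $R_d(T,b)\ge R_d(T,S)\sqrt{S/b}$. ∎

## 8 The Optimal Tradeoff against White-Box Adversaries

### 8.1 The lower bounds

*Proof of Theorem 3(a).* Let $g_{t,\omega}(x)$ be the learner's expected prediction on $x$ in round $t$ from state $\omega$. There are at most $T2^b<2^{\mathcal E_H(\varepsilon)}$ such functions. Hence some $\bar h\in\operatorname{conv}(H)$ is at sup-distance more than $\varepsilon$ from all of them.

On seeing $\omega$, the adversary picks $x_t$ with $|\bar h(x_t)-g_{t,\omega}(x_t)|>\varepsilon$. It sets $y_t=1$ if $\bar h(x_t)$ is the larger value, and $y_t=0$ otherwise. In each round, the learner's expected loss exceeds that of $\bar h$ by more than $\varepsilon$. The loss is affine, so the best hypothesis has total loss at most that of $\bar h$. ∎

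*Proof of the lower bound in Theorem 4.* The $\sqrt T$ term was shown in Section 7.4, so assume $S\le T$. Use the hyperplane class, and split each family of $q$ parallel hyperplanes into pairs $(h,h')$. The $N/2$ differences $h-h'$ are orthogonal, and each has squared norm $2/q$.

A binary string of length $N/2$ selects one hyperplane from each pair. Associate with it the average of the selected hypotheses. By the Gilbert–Varshamov bound, there are at least $e^{N/16}$ strings at pairwise Hamming distance at least $N/8$. Their averages are at pairwise $L_2$ distance at least $1/\sqrt{qN}$. Therefore
$$\mathcal E_H(\varepsilon)\ge N/16\qquad\text{for }\varepsilon=\frac1{3\sqrt{qN}}=\tfrac13N^{-(d+1)/(2d)}.$$

Let $q$ be the least power of two with $N\ge C_dS\log_2T$. For a large enough constant $C_d$, we have $S\log_2(2N+2T)+\log_2T<N/16$. The preceding proof applies to every $\varepsilon>0$, and it gives regret $\Omega_d\big(T/(S\log T)^{(d+1)/(2d)}\big)$. ∎

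### 8.2 Learning from compressed losses

In this subsection, we view $\ell_t$ as a function on $H$.

**Lemma 8.1.** *Suppose a deterministic summary of the stream represents bounded functions $Q_t:H\to\mathbb R$, with $Q_0=0$ and $\|Q_t-Q_{t-1}-\ell_t\|_\infty\le e_t$. Then a deterministic learner that stores only the summary has regret $O(\sqrt{dT\log T})+2\sum_te_t$.*

*Proof.* Let $\ell_{x,y}(h)=|h(x)-y|$. Define the value of the remaining game by $\mathcal V_T(Q)=-\inf_hQ(h)$ and
$$\mathcal V_{t-1}(Q)=\sup_x\min_{p\in[0,1]}\max_{y\in\{0,1\}}\big(|p-y|+\mathcal V_t(Q+\ell_{x,y})\big).$$
By backward induction, each $\mathcal V_t$ is $1$-Lipschitz in the sup norm. The number $\mathcal V_0(0)$ is the minimax regret with unlimited memory, which is $O(\sqrt{dT\log T})$ by Propositions 3.3 and 3.4.

In round $t$, play the minimizing $p$ for $Q_{t-1}$ and $x_t$. Then $\ell_t(p_t)+\mathcal V_t(Q_t)\le\mathcal V_{t-1}(Q_{t-1})+e_t$. Sum over $t$, and use $\|Q_T-\sum_t\ell_t\|_\infty\le\sum_te_t$. ∎

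**Proposition 8.2** ([MWW93]). *A set system of VC dimension at most $d$ on $n\ge2$ points has a $\pm1$ coloring whose sum over each set has absolute value $O_d(n^{1/2-1/(2d)}\log^3n)$.*

*Proof of the upper bound in Theorem 4.* We may assume $S\le T$. Let $n=\Theta(S/L)$. Collect the examples into level-$0$ buckets of size $n$. An example at level $j$ has weight $2^j$, and $Q_t$ is the weighted loss on all stored examples.

Whenever two completed buckets have the same level $j$, apply Proposition 8.2 to the error sets of the hypotheses on their at most $2n$ examples. This set system has VC dimension at most $d$. Keep the smaller color class as one completed bucket of level $j+1$. The memory is $O(nL)$ words.

A merge at level $j$ changes $Q_t$ by $O_d(2^jn^{1/2-1/(2d)}L^3)$, and there are at most $T/(2^jn)$ such merges. Hence $\sum_te_t=O_d(L^4T/n^{(d+1)/(2d)})$. Lemma 8.1 gives the bound on every sequence, and so against every adversary. ∎

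### 8.3 The upper bound for an individual class

Assume $\mathcal E_H(\varepsilon)<\infty$. Since $\varepsilon\le1/4$, this implies that $H$ is finite. For a finitely supported $w:X\to\mathbb R$, write $w\cdot f=\sum_xw(x)f(x)$. Let
$$\mathcal K=\{(w\cdot h)_{h\in H}:\|w\|_1\le1\}\subseteq[-1,1]^H.$$
This set is symmetric and convex. All balls and distances below are in the sup norm.

We use Haussler's bound [Hau95]: under any probability measure, a class of VC dimension at most $d$ contains an $\varepsilon$-cover of itself in $L_1$ of size at most $e(d+1)(2e/\varepsilon)^d$.

**Lemma 8.3.** *The set $\mathcal K$ contains a $128\varepsilon$-net whose size has logarithm $O(dL^2(\mathcal E_H(\varepsilon)+L))$.*

*Proof.* Fix $r\ge128\varepsilon$, and let $D=\{u\in\mathcal K:\|u\|_\infty\le r\}$.

**Approximating $D$ by a convex hull.** Greedily choose $u_1,u_2,\dots\in D$, each at distance more than $6\varepsilon$ from the convex hull of its predecessors. Let $w_j$ represent $u_j$. By separation, for each $j\ge2$ there is $f_j\in\operatorname{conv}(H\cup-H)$ with
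$$w_j\cdot f_j-w_i\cdot f_j>6\varepsilon\qquad\text{for all }i<j.$$

Each $f_j$ has the form $af-(1-a)f'$ with $a\in[0,1]$ and $f,f'\in\operatorname{conv}(H)$. Such functions are covered by $\lceil1/\varepsilon\rceil4^{\mathcal E_H(\varepsilon)}$ balls of radius $2\varepsilon$. Also split $[-1,1]$ into $\lceil1/\varepsilon\rceil$ intervals of length at most $2\varepsilon$.

Suppose $2\le i<j$, the functions $f_i$ and $f_j$ lie in the same ball, and the numbers $w_i\cdot f_i$ and $w_j\cdot f_j$ lie in the same interval. Then $w_j\cdot f_j-w_i\cdot f_j\le2\varepsilon+4\varepsilon$, a contradiction. The process therefore stops with a set $P$ of size at most $1+\lceil1/\varepsilon\rceil^24^{\mathcal E_H(\varepsilon)}$. Every point of $D$ is within $6\varepsilon$ of $\operatorname{conv}(P)$.

**Sampling from the convex hull.** Let $u\in\operatorname{conv}(P)$, and draw $v_1,\dots,v_k\in P$ independently with mean $u$. By symmetrization, with independent random signs $s_i$,
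$$\mathbb E\Big\|\frac1k\sum_iv_i-u\Big\|_\infty\le2\,\mathbb E\max_{h\in H}\Big|\frac1k\sum_is_iv_i(h)\Big|.$$
Condition on the $v_i$, and let $w'_i$ represent $v_i$. Apply Haussler's bound to the measure $\frac1k\sum_i|w'_i|$, which has mass at most $1$. Restricting $h$ to the resulting cover changes the maximum by at most $\varepsilon$.

Since $|v_i(h)|\le r$, the maximal inequality for finitely many sub-Gaussian variables bounds the right side by $2\varepsilon+O(r\sqrt{dL/k})$. This is at most $2\varepsilon+r/16$ for some $k=O(dL)$. Thus $|P|^k$ balls of radius $8\varepsilon+r/16\le r/8$ cover $D$.

**Iterating over scales.** The part of $\mathcal K$ within distance $r$ of a point $u\in\mathcal K$ lies in $u+2D$. It is covered by $|P|^k$ balls of radius $r/4$, and hence by as many balls of radius $r/2$ centered in $\mathcal K$. Start from the unit ball, and halve the radius until it is below $128\varepsilon$. This takes at most $L$ steps. Each step adds $O(dL(\mathcal E_H(\varepsilon)+L))$ to the logarithm of the number of balls. ∎

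*Proof of Theorem 3(b).* We have $\ell_t(h)=y_t+(1-2y_t)h(x_t)$, and the second term, as a function of $h$, belongs to $\mathcal K$. Assign to each completed dyadic interval $I$ a point $u_I$ of the net from Lemma 8.3. For $I=\{t\}$, take the net point nearest to that second term. For a longer interval, take the net point nearest to the average of the points of its two halves.

After round $t$, store $\sum_{\tau\le t}y_\tau$ and the points $u_I$ of the at most $L+1$ maximal dyadic subintervals of $[1,t]$. They represent
$$Q_t=\sum_{\tau\le t}y_\tau+\sum_I|I|\,u_I.$$
This takes $O(dL^3(\mathcal E_H(\varepsilon)+L))$ bits. Creating $u_I$ introduces error at most $128\varepsilon|I|$, so $\sum_te_t\le128\varepsilon T(L+1)$. Lemma 8.1 completes the proof. ∎
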